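# A Short Proof of the Tracking Bound for Accelerated SPSA Under Unknown-but-Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short, self-contained proof of the tracking bound for Accelerated Simultaneous Perturbation Stochastic Approximation (SPSA) due to Erofeeva, Granichin, Tursunova, Sergeenko and Jiang. One inequality for a standard potential replaces their bounded estimate sequences. The theorem is false as printed, so we prove a corrected statement and give counterexamples showing why corrections are needed. The corrected statement retains the accelerated contraction factor, variable gains, random non-convex losses with strongly convex mean, and noise that need not be centered. Its residual term is explicit and does not depend on the trajectory.**

## I. INTRODUCTION

In many tracking problems the cost function changes over time and can be observed only through noisy values. SPSA [1] estimates a gradient from two such values, whatever the dimension. Because its test direction is independent of the noise, it can follow a moving minimizer even when the noise is merely bounded [2].

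In [3], Nesterov's estimate sequences [4] were adapted to drifting objectives. In [5], this scheme was combined with SPSA. Theorem 1 of [5] bounds the tracking error by a geometrically decaying initial term plus a residual. Its proof constructs random model functions with auxiliary sequences, derives their canonical form, and runs an induction on their minima. It relies on three lemmas from [3]. We know of no other proof.

For a fixed objective, a potential function is a well-known substitute for estimate sequences [6], [7]. Acceleration with unbiased gradient estimates and multiplicative noise is analyzed in [8]–[10], and the potential in [10] has the same form as ours. Accelerated two-point methods for a fixed objective appear in [11]. For drifting objectives, [12] treats a restarted Nesterov method with exact gradients, and [13] treats stochastic gradient methods without momentum. These results do not cover the combination of momentum, drift and biased two-point estimates considered in [5].

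This paper makes two contributions:

- We prove the bound of [5], in corrected form, from two elementary lemmas and a one-step inequality. No result of [3] or [5] is used. After the usual gradient-step estimate, the remaining errors from bias and drift are linear in a single scalar $S$. Strong convexity supplies a negative multiple of $S^2$, so completing the square finishes the proof.
- We show that the printed statement cannot be proved. It omits the dimension and the noise level, lacks a second-moment hypothesis, and contains a term that can make the bound negative.

Several ingredients are borrowed. The potential is standard, the cancellation of noise by the test direction is as in [2], and the passage from gradient drift to minimizer drift is as in [13]. The idea of reserving a part $\eta$ of the strong convexity to absorb errors comes from [3], [5].

Sections II and III fix the notation and the problem. Section IV states the theorem, Section V gives the counterexamples, and Section VI concludes. The proof is in the Appendix.

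## II. PRELIMINARIES

We write $\mathcal F_t$ for the $\sigma$-algebra generated by all random quantities up to time $t$, and $\mathbb E_{\mathcal F_t}$ for conditional expectation. The Euclidean norm is $\|\cdot\|$. For a random vector or scalar $X$, put $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Completing the square means using

$$kr-\frac q2r^2\le\frac{k^2}{2q},\qquad q>0. \tag{1}$$

## III. PROBLEM STATEMENT

An uncontrolled sequence $\xi_0,\xi_1,\dots$, deterministic or random, determines differentiable losses $f_t=f_{\xi_t}:\mathbb R^d\to\mathbb R$. At time $t\ge1$ we choose a point $x_t$ and observe

$$y_t=f_t(x_t)+v_t,$$

where $v_t$ is noise. The goal is to track the minimizer $\theta_t$ of the mean risk $F_t(x)=\mathbb Ef_t(x)$.

In [5] the mean risk is conditioned on $\mathcal F_{t-1}$. The two definitions agree when $\xi_t$ is deterministic or independent of the past. Remark 2 in the Appendix covers the remaining case permitted by the assumptions.

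## IV. MAIN RESULT

The assumptions are numbered as in [5].

*Assumption 1.* Each $F_t$ is finite and $\mu$-strongly convex, with $\mu>0$.

*Assumption 2.* Each $\nabla f_\xi$ is $L$-Lipschitz.

*Assumption 3.* For all $t\ge0$ and $x\in\mathbb R^d$:

a) $\|f_{t+1}(x)-f_t(x)\|_2\le a\|\nabla f_t(x)\|_2+b$;

b) $\mathbb E_{\mathcal F_t}\|\nabla f_{t+1}(x)-\nabla f_t(x)\|\le c$;

c) $\|\nabla f_t(\theta_t)\|_2\le\delta_f$.

In [5], $F_t$ is assumed strongly convex and $\mu$ is introduced through $\langle\nabla F_t(x),x-\theta_t\rangle\ge\mu\|x-\theta_t\|^2$. We read $\mu$ as the modulus of strong convexity, which is how the quadratic lower models in that paper use it. Assumption 3a is stated there with first moments. For deterministic $\xi_t$ the two versions are identical, and for random $\xi_t$ first moments do not suffice (Example 3).

### A. Accelerated SPSA for Tracking

Let $\Delta_n\in\mathbb R^d$ have independent coordinates, each uniform on $\{\pm1/\sqrt d\}$. Then

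$$\|\Delta_n\|=1,\qquad \mathbb E\Delta_n=0,\qquad \mathbb E\Delta_n\Delta_n^{\mathrm T}=I/d. \tag{2}$$

Fix $\hat\theta_0=z_0\in\mathbb R^d$, positive numbers $\gamma_0,h,\beta,\epsilon$, and $\eta\in(0,\mu)$. Put

$$m=\mu-\eta,\qquad \tilde a=\sqrt d+\frac{ad}{2\beta}.$$

Take any deterministic gains $\alpha_n\in(0,1)$ such that

$$\gamma_n=(1-\alpha_n)\gamma_{n-1}+\alpha_nm,\qquad \tilde a^2\Big(Lh^2+\frac{\alpha_n^2}{\gamma_n}\Big)\le2h-\epsilon^2. \tag{3}$$

Block $n\ge1$ of the algorithm is

$$\begin{cases}
\tilde x_{2n-2}=\dfrac{\alpha_n\gamma_{n-1}z_{2n-2}+\gamma_n\hat\theta_{2n-2}}{\gamma_{n-1}+\alpha_nm},\\[2mm]
x_{2n-1}=\tilde x_{2n-2}-\beta\Delta_n,\quad x_{2n}=\tilde x_{2n-2}+\beta\Delta_n,\\[1mm]
g_{2n}=d\,\Delta_n\dfrac{y_{2n}-y_{2n-1}}{2\beta},\\[2mm]
\hat\theta_{2n-1}=\hat\theta_{2n-2},\quad \hat\theta_{2n}=\tilde x_{2n-2}-hg_{2n},\\[1mm]
z_{2n}=\gamma_n^{-1}\big[(1-\alpha_n)\gamma_{n-1}z_{2n-2}+\alpha_nm\tilde x_{2n-2}-\alpha_ng_{2n}\big].
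\end{cases} \tag{4}$$

This is recursion (7) of [5] with its parameters $(h,\gamma_n,\mu-\eta)$ set to $(dh,\gamma_n/d,m/d)$. The rescaling compensates for the factor $1/d$ in (2). We index $\gamma_n$ so that the weights defining $\tilde x_{2n-2}$ sum to one.

Two different equations for $\alpha_n$ are printed in [5]. The one used in its proof reads, in our indexing,

$$\tilde a^2\big(Lh^2+\alpha_n^2/\gamma_n\big)=2h-\epsilon^2-Lh^2\epsilon^2/2,$$

with $\tilde a=1+a/(2\beta)$. For $d=1$, this choice is a special case of (3).

### B. Convergence Analysis

*Assumption 4.* The differences $\tilde v_n=v_{2n}-v_{2n-1}$ satisfy $\|\tilde v_n\|_2\le c_v$.

*Assumption 5.* For every $n\ge1$:

a) the pair $(\xi_{2n-1},\xi_{2n})$ is independent of $\mathcal F_{2n-2}$;

b) $\Delta_n$ is independent of $\mathcal G_n=\sigma(\mathcal F_{2n-2},\xi_{2n-1},\xi_{2n},\tilde v_n)$.

Define the constants

$$B=\frac{d(3c+L\beta)}2,\qquad \rho=\frac1{\tilde a}\Big(B+\frac{d(3ac+b+c_v)}{2\beta}\Big),$$

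$$C=h\rho^2+\frac{h^2(B+2\rho)^2}{2\epsilon^2},\qquad K_n=\alpha_nB+2c\Big(1+\frac{\gamma_n}\mu\Big).$$

**Theorem 1.** *Let Assumptions 1–5 and (3) hold. Put $\lambda_n=\prod_{k=1}^n(1-\alpha_k)$, $\phi_0(x)=f_0(\hat\theta_0)+\frac{\gamma_0}2\|x-\hat\theta_0\|^2$, and*

$$D_0=0,\qquad D_n=(1-\alpha_n)D_{n-1}+C+\frac{\mu K_n^2}{2\alpha_n\eta m}.$$

*Then, for all $n\ge0$, the estimates (4) satisfy*

$$\mathbb E\big[f_{2n}(\hat\theta_{2n})-f_{2n}(\theta_{2n})\big]\le\lambda_n\,\mathbb E\big[\phi_0(\theta_0)-f_0(\theta_0)\big]+D_n. \tag{5}$$

*If $\alpha_n\ge\alpha_*>0$ for all $n$, then $\lambda_n\le(1-\alpha_*)^n$ and $\sup_nD_n<\infty$.*

*Proof:* See the Appendix.

Since $\gamma_n$ lies between $\gamma_0$ and $m$, such an $\alpha_*$ exists whenever $\alpha_n^2/\gamma_n$ is constant, as it is in [5]. For example, (3) holds for

$$\eta=\gamma_0=\frac\mu2,\qquad h=\frac1{2L\tilde a^2},\qquad \epsilon^2=\frac h2,\qquad \alpha_n=\frac1{2\tilde a^2}\sqrt{\frac\mu L},$$

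which has the accelerated dependence on $L/\mu$.

For comparison, the inequality printed in [5] is

$$\mathbb E_{\mathcal F_{n-1}}f_n(\hat\theta_n)-f_n(\theta_n)\le\lambda_n\big(\phi_0(\theta_0)-f_n(\hat\theta_n)+\Phi\big)+D'_n, \tag{6}$$

where $D'_0=0$ and

$$D'_{n+1}=(1-\alpha_n)(D'_n+Z_n)+\tilde d+\frac{\alpha_n(1-\alpha_n)\gamma_n(m-3)}{2\gamma_{n+1}}\|z_{2n-2}-\tilde x_{2n-2}\|^2. \tag{7}$$

Here $\Phi$, $Z_n$ and $\tilde d$ are nonnegative numbers that depend neither on $\hat\theta_0$ nor on $c_v$. The two statements compare as follows.

- Like the induction in [5], bound (5) concerns the ends of blocks. Like Lemma 3 there, it uses total expectation. Odd times are treated in Remark 1.
- The term $f_n(\hat\theta_n)$ on the right of (6) is a misprint for an optimal value, as that lemma shows. We use the initial optimal value, and Remark 3 gives the version with the current one.
- The terms $\Phi$ and $Z_n$ are not needed. The last term of (7) is also absent. Removing it strengthens the bound when $m\ge3$, and keeping it can make the bound false when $m<3$ (Example 4).
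- Our additive constant replaces $\tilde d$, which is invalid (Example 2). We claim no termwise comparison between them.

## V. COUNTEREXAMPLES

This section uses the algorithm as printed in [5], without the factor $d$ in $g_{2n}$. For $s\in(0,1]$, let $f_t(x)=\frac s2\|x\|^2$ and $\hat\theta_0=(R,0,\dots,0)$, and take

$$\mu=L=s,\quad \beta=b=1,\quad a=2,\quad c=196s,\quad \epsilon=0.1,\quad h=\frac1{4s},\quad \eta=0.99s,\quad \gamma_0=0.01s.$$

There is no noise unless stated otherwise. All assumptions of [5] hold. So do the side conditions in its proof, $\eta=\epsilon^2(2L\beta+c)/2$ and $\epsilon^2<2H$, where its constant $H$ equals $0.12484375/s$.

Here $\gamma_n\equiv m=0.01s$. The two gain equations of [5] give $\alpha_n^2=0.005s(H-0.005)$ and $\alpha_n^2=0.02s(H-0.05)$, respectively. In either case $\alpha_n\equiv\alpha\in(0.02,0.05)$, and we take $\alpha_0=\alpha$.

We have $\phi_0(\theta_0)=0.505sR^2$, $f_t\ge0$ and $m<3$. So for $n\ge1$, with or without the misprint, the right side of (6) is at most

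$$0.495sR^2+M_n, \tag{8}$$

where $M_n$ does not depend on $R$ or $c_v$. The examples work whether $n$ counts blocks or observations.

*Example 1 (Dimension).* Let $s=1$ and $d=50$. Then $\hat\theta_2=\hat\theta_0-\frac14\langle\hat\theta_0,\Delta_1\rangle\Delta_1$. For every value of $\Delta_1$,

$$f_2(\hat\theta_2)=\frac12\Big(1-\frac7{16d}\Big)R^2=0.495625R^2.$$

This exceeds (8) for large $R$. No change of the additive constants can repair this failure.

*Example 2 (Noise level).* Let $s=1$, $R=0$ and $\tilde v_1=c_v$. Then $f_2(\hat\theta_2)=c_v^2/128$, which exceeds (8) for large $c_v$ in every dimension.

*Example 3 (Second moments).* Let $s=1$ and $R=0$, and replace the losses by $f_t(x)=\frac12\|x\|^2+\xi_t$. Take the $\xi_t$ to be i.i.d. and centered, with $\mathbb E|\xi_t|\le\frac12$ and infinite variance. The first-moment version of Assumption 3a holds. However, $\hat\theta_2=-(\xi_2-\xi_1)\Delta_1/8$ has infinite expected loss.

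*Example 4 (Trajectory term).* Let $d=1$, $s=0.01$ and $R>0$. Then $\hat\theta_2=3R/4$ and $z_2=(1-100\alpha)R<-R$, so

$$|z_2-\tilde x_2|=\frac{|z_2-\hat\theta_2|}{1+\alpha}>R.$$

The last term of (7) therefore contributes less than $-0.02R^2$ to $D'_3$. For $n=3$ and large $R$, the right side of (6) is negative while the left side is nonnegative.

## VI. CONCLUSIONS

Once its statement is corrected, the tracking bound for Accelerated SPSA follows from a single recursion for the classical potential of Nesterov's method. The margins $\epsilon$ and $\eta$ absorb noise, bias and drift without changing the contraction factor $1-\alpha_n$. The resulting residual can be computed before the algorithm is run.

## APPENDIX

By Assumptions 2 and 3c, $\nabla F_t=\mathbb E\nabla f_t$. For the same reason, if $X$ is square integrable, then $f_t(X)$ is integrable and $\nabla f_t(X)$ is square integrable. Lemma 2 then shows inductively that all iterates are square integrable, so the expectations below are finite.

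**Lemma 1 (Drift).** *If $k<t$ and $\xi_t$ is independent of $\mathcal F_k$, then almost surely $\|\nabla F_t(x)-\nabla f_k(x)\|\le(t-k)c$ for all $x$.*

*Proof of Lemma 1:* For fixed $x$,

$$\nabla F_t(x)-\nabla f_k(x)=\sum_{j=k}^{t-1}\mathbb E_{\mathcal F_k}\big[\nabla f_{j+1}(x)-\nabla f_j(x)\big].$$

Each summand has norm at most $c$ by Assumption 3b. Continuity extends the bound from rational $x$ to all $x$ simultaneously. ∎

**Lemma 2 (Gradient Estimate).** *Let $x=\tilde x_{2n-2}$ be square integrable, and put $p=\nabla f_{2n}(x)$ and $g=g_{2n}$. Then*

$$\|\mathbb E_{\mathcal G_n}g-p\|\le B\ \text{ a.s.},\qquad \|g\|_2\le\tilde a(\|p\|_2+\rho).$$

*Proof of Lemma 2:* Put $p'=\nabla f_{2n-1}(x)$. Comparing both $p$ and $p'$ with $\nabla F_{2n+1}(x)$ by Lemma 1 gives $\|p'-p\|\le3c$. Expand the two measured losses to first order at $x$. Each remainder is at most $L\beta^2/2$ in absolute value, so

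$$g=d\langle p,\Delta_n\rangle\Delta_n+\frac{d\sigma}{2\beta}\Delta_n+r,\qquad \|r\|\le\frac{d(3c+L\beta)}2=B,$$

where $\sigma=f_{2n}(x)-f_{2n-1}(x)+\tilde v_n$.

Both $p$ and $\sigma$ are $\mathcal G_n$-measurable. By (2) and Assumption 5b, the first two terms have conditional means $p$ and $0$. This proves the first claim.

The same two terms have norms $\sqrt d\,\|p\|_2$ and $d\|\sigma\|_2/(2\beta)$. By Assumption 5a, we may apply Assumption 3a conditionally on $x$. With Minkowski's inequality and Assumption 4, this gives

$$\|\sigma\|_2\le a\|p'\|_2+b+c_v\le a\|p\|_2+3ac+b+c_v.$$

Adding the three norms proves the second claim. ∎

**Proof of Theorem 1:** Define

$$V_n=\mathbb E\Big[f_{2n}(\hat\theta_{2n})-f_{2n}(\theta_{2n})+\frac{\gamma_n}2\|z_{2n}-\theta_{2n}\|^2\Big].$$

The left side of (5) is at most $V_n$, and $V_0=\mathbb E[\phi_0(\theta_0)-f_0(\theta_0)]$. Hence (5) follows by induction from

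$$V_n\le(1-\alpha_n)V_{n-1}+C+\frac{\mu K_n^2}{2\alpha_n\eta m}. \tag{9}$$

Fix $n\ge1$. The algorithm commutes with translations, so we may assume $\theta_{2n}=0$. Keep $x,p,g$ from Lemma 2, and write

$$\alpha=\alpha_n,\quad\gamma=\gamma_{n-1},\quad w=\hat\theta_{2n-2},\quad z=z_{2n-2},\quad f=f_{2n},\quad F=F_{2n}.$$

Put

$$u=\frac{(1-\alpha)\gamma z+\alpha mx}{\gamma_n},\qquad S=\|x\|_2+\|u-x\|_2.$$

Then $z_{2n}=u-\alpha g/\gamma_n$ and $\|u\|_2\le S$. The first line of (4) says that $\alpha\gamma(z-x)=\gamma_n(x-w)$. Together with the definition of $u$, this yields

$$(1-\alpha)\gamma(z-x)=\gamma_n(u-x),\qquad(1-\alpha)(x-w)=\alpha(u-x). \tag{10}$$

*Step 1: the gradient step.* By Assumption 2 and expansion of the square,

$$f(\hat\theta_{2n})+\frac{\gamma_n}2\|z_{2n}\|^2\le f(x)+\frac{\gamma_n}2\|u\|^2-\langle g,hp+\alpha u\rangle+\frac12\Big(Lh^2+\frac{\alpha^2}{\gamma_n}\Big)\|g\|^2.$$

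The vector $hp+\alpha u$ is $\mathcal G_n$-measurable. Put $P=\|p\|_2$. By Lemma 2 and (3), the sum of the last two terms has expectation at most

$$-\alpha\mathbb E\langle p,u\rangle+\alpha BS+\Big\{-hP^2+hBP+\Big(h-\frac{\epsilon^2}2\Big)(P+\rho)^2\Big\}.$$

The expression in braces is at most $h\rho^2+h(B+2\rho)P-\frac{\epsilon^2}2P^2$, which is at most $C$ by (1). Since $\xi_{2n}$ is independent of $(x,u)$, we may replace $f$ by $F$ under the expectation. Thus

$$V_n\le\mathbb E\Big[F(x)-F(0)-\alpha\langle\nabla F(x),u\rangle+\frac{\gamma_n}2\|u\|^2\Big]+\alpha BS+C. \tag{11}$$

*Step 2: convexity.* Assumption 1 gives

$$F(x)-\langle\nabla F(x),x\rangle\le F(0)-\frac\mu2\|x\|^2,\qquad F(x)-\langle\nabla F(x),x-w\rangle\le F(w).$$

By (10), $\alpha x+(1-\alpha)(x-w)=\alpha u$. Adding the two inequalities with weights $\alpha$ and $1-\alpha$ therefore gives

$$F(x)-F(0)-\alpha\langle\nabla F(x),u\rangle\le(1-\alpha)\big(F(w)-F(0)\big)-\frac{\alpha\mu}2\|x\|^2.$$

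Since $u$ is a weighted mean of $z$ and $x$,

$$\gamma_n\|u\|^2=(1-\alpha)\gamma\big(\|z\|^2-\|z-u\|^2\big)+\alpha m\big(\|x\|^2-\|u-x\|^2\big).$$

Substitute these two relations into (11) and discard the term containing $-\|z-u\|^2$. We obtain

$$V_n\le(1-\alpha)W-\frac\alpha2\big(\eta\|x\|_2^2+m\|u-x\|_2^2\big)+\alpha BS+C, \tag{12}$$

where $W=\mathbb E\big[F(w)-F(0)+\frac\gamma2\|z\|^2\big]$.

*Step 3: drift.* Write $f^-=f_{2n-2}$ and $\theta^-=\theta_{2n-2}$. By Lemma 1, $F-f^-$ is almost surely $2c$-Lipschitz. Since $\theta^-$ minimizes $\mathbb Ef^-$,

$$\mathbb E[F(w)-F(0)]\le\mathbb E[f^-(w)-f^-(0)]+2c\|w\|_2\le\mathbb E[f^-(w)-f^-(\theta^-)]+2c\|w\|_2.$$

Strong convexity and Lemma 1 also give

$$\mu\|\theta^-\|\le\|\nabla F(\theta^-)\|=\big\|\mathbb E[\nabla F(\theta^-)-\nabla f^-(\theta^-)]\big\|\le2c.$$

As $\|z\|^2\le\|z-\theta^-\|^2+2\|z\|\|\theta^-\|$, it follows that

$$W\le V_{n-1}+2c\|w\|_2+\frac{2c\gamma}\mu\|z\|_2.$$

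By (10) and the triangle inequality, $(1-\alpha)\|w\|_2\le S$ and $(1-\alpha)\gamma\|z\|_2\le\gamma_nS$. Hence

$$(1-\alpha)W\le(1-\alpha)V_{n-1}+2c\Big(1+\frac{\gamma_n}\mu\Big)S. \tag{13}$$

*Conclusion.* Since $1/\eta+1/m=\mu/(\eta m)$, the Cauchy–Schwarz inequality gives $\eta\|x\|_2^2+m\|u-x\|_2^2\ge\eta mS^2/\mu$. So (12) and (13) yield

$$V_n\le(1-\alpha)V_{n-1}+C+K_nS-\frac{\alpha\eta m}{2\mu}S^2,$$

and (1) gives (9).

Finally, $\gamma_n\le\max(\gamma_0,m)$, so $K_n$ is bounded. If $\alpha_n\ge\alpha_*$, then $\lambda_n\le(1-\alpha_*)^n$, and $D_n\le(1-\alpha_*)D_{n-1}+M$ for some constant $M$. Therefore $D_n\le M/\alpha_*$. ∎

The following remarks give variants of (5). They are not used in its proof.

*Remark 1 (Odd times and distance).* Put $e_t=\mathbb E[f_t(\hat\theta_t)-f_t(\theta_t)]$. Let $t=2n+1$ and $X=\|\hat\theta_t-\theta_t\|_2$. Since $\hat\theta_t=\hat\theta_{2n}$ is independent of $\xi_t$, we have $e_t\ge\mu X^2/2$. As in Step 3, Lemma 1 gives $e_t\le e_{2n}+cX\le e_{2n}+\mu X^2/4+c^2/\mu$. Hence

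$$\frac\mu2\,\mathbb E\|\hat\theta_{2n+1}-\theta_{2n+1}\|^2\le e_{2n+1}\le2e_{2n}+\frac{2c^2}\mu.$$

*Remark 2 (Conditional mean risk).* Assumption 5 allows $\xi_{2n}$ to depend on $\mathcal F_{2n-1}$. In that case [5] measures the error against the minimizer of the $\mu$-strongly convex function $G=\mathbb E_{\mathcal F_{2n-1}}f_{2n}$. By Lemma 1, both $\nabla G$ and $\nabla F_{2n}$ are within $c$ of $\nabla F_{2n+1}$. Therefore

$$G(\theta_{2n})-\min G\le\frac{\|\nabla G(\theta_{2n})\|^2}{2\mu}\le\frac{2c^2}\mu.$$

So (5) holds for that minimizer after adding $2c^2/\mu$ to the right side.

*Remark 3 (Current optimal value).* Assumptions 3a and 3c give

$$F_{t+1}(\theta_{t+1})\le F_{t+1}(\theta_t)\le F_t(\theta_t)+a\delta_f+b.$$

Also $n\lambda_n\le\sum_{k=1}^n\lambda_n/\lambda_k$, and this sum is the coefficient of $C$ in $D_n$. Hence $f_0(\theta_0)$ in (5) may be replaced by $f_{2n}(\theta_{2n})$ if $2(a\delta_f+b)$ is added to $C$.
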